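\documentclass[12pt]{article}
\usepackage{mathptmx,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\operatorname{E}}
\newcommand{\Prob}{\operatorname{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\ft}{\mathfrak{t}}

\begin{document}

\title{Tree-free estimation of the adaptation rate\\ from several traits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $d$ traits measured on $n$ related species whose phylogeny is an unobserved Yule tree. The traits follow an Ornstein--Uhlenbeck process with a common adaptation rate $\alpha$, an unknown optimum and an unknown noise covariance. The existing tree-free confidence intervals for the optimum require $\alpha$ to be known. We show that two traits suffice to estimate it consistently. For fast adaptation we find the optimal order of the error for every $d$. It is $1$, $(\ln\ln n)^{-1/2}$, $(\ln n)^{-1/2}$, $(\ln n)^{-3/2}$ for $d=1,2,3,4$, and $n^{-(d-4)/(2d-4)}$ for $d\ge5$. As a consequence we obtain confidence intervals for the optimum that use neither the tree nor the value of $\alpha$.
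\end{abstract}

\noindent Keywords: conditioned Yule process, minimax rate, multivariate Ornstein--Uhlenbeck process, phylogenetics, Poisson process, U-statistics

\section{Introduction}

Shared ancestry makes the trait values of related species dependent. Comparative methods usually account for this by fitting a diffusion along a given phylogeny \cite{Fel,Han}. When no phylogeny is available, it can be treated as an unobserved random tree \cite{CS,Edw}. Bartoszek and Sagitov \cite{BS} took this route for the Ornstein--Uhlenbeck process on a Yule tree and derived confidence intervals for the optimal trait value. If the adaptation rate $\alpha$ exceeds $0.5$, their interval is the classical one widened by the factor
\[
K_\alpha=\sqrt{(2\alpha+1)/(2\alpha-1)}.
\]
Different formulae apply for $\alpha=0.5$ and $\alpha<0.5$. Thus both the width of the interval and the choice of formula depend on $\alpha$, which they take as given.

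On a known Yule tree $\alpha$ can be estimated with error $n^{-1/2}$ from contrasts between close relatives \cite{AHR}. Without the tree we cannot tell which species are close relatives, and the stationary distribution of a trait says nothing about $\alpha$. However, comparative data often contain several traits per species, and all of them have evolved on the same tree. This paper asks how many traits are needed to recover $\alpha$ without the tree, and how accurately this can be done.

We prove that two traits are enough, whatever the value of $\alpha$. For $\alpha>0.5$ we give upper and lower bounds for the error that agree up to a constant factor, for every number of traits. They reveal five asymptotic regimes. A polynomial rate requires five traits, and no fixed number of traits gives the accuracy that one trait gives when the tree is known.

Section \ref{Smain} states the model and the results. Section \ref{Syule} collects properties of the Yule tree, and Section \ref{Sfam} shows that for fast adaptation the old part of the tree can be discarded. The estimators are constructed in Section \ref{Sup}, and the lower bound is proved in Section \ref{Slow}. Appendix \ref{App} contains two estimates for the Ornstein--Uhlenbeck kernel.

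Closest to our upper bound are the limit theorems of Adamczak and Mi\l o\'s \cite{AM2,AM1} for U-statistics and linear statistics of the $d$-dimensional branching Ornstein--Uhlenbeck process. The Hermite expansion of the limit variance in \cite{AM1} motivates our estimator for $d\le4$. Those theorems concern a fixed test function, whereas we need kernels that change with $n$. They also leave open what other functions of the sample might reveal. Mossel and Peres \cite{MP} bound the information about the root in the unordered tip values, for finite state spaces. The role of a Hilbert--Schmidt norm in detecting dependence from shuffled data is known from the broken sample problem \cite{BH}. In our lower bound we hide a perturbation among independent observations, an idea also used for privacy by shuffling \cite{BBGN}. Finally, a change of behaviour at dimension four is familiar from Mat\'ern random fields \cite{And}. We are not aware of earlier rates of convergence for tree-free estimation of $\alpha$ from several traits.

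\section{The model and main results}\label{Smain}

The species tree is the one used in \cite{BS}. Time counted backwards from the tips will be called age.

\begin{definition}\label{def}
Start with $n$ labelled lineages at age $0$. While there are $k$ lineages, wait an exponential time with parameter $k$. At its end a uniformly chosen pair of lineages merges if $k\ge2$, and the origin is reached if $k=1$. The result is the Yule $n$-tree. The age of its origin is denoted by $U_n$.
\end{definition}

A vector of $d$ traits starts from $X_0$ at the origin and evolves along the branches, independently after each split, according to
\[
\ud X(t)=-\alpha(X(t)-\theta)\ud t+\Sigma^{1/2}\ud B(t).
\]
Here $\alpha>0$, $\theta\in\mathbb R^d$, and $\Sigma$ is positive definite. We observe only the tip values $X_1,\ldots,X_n$. The stationary covariance is $V=\Sigma/(2\alpha)$, and we put
\[
Y_i=V^{-1/2}(X_i-\theta),\qquad \delta=V^{-1/2}(X_0-\theta).
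\]
The law of $(Y_1,\ldots,Y_n)$ depends only on $(\alpha,\delta)$. The amount of information on $\alpha$ in the sample turns out to be
\[
I_n=\begin{cases}
1,& d=1,\\
\ln\ln n,& d=2,\\
\ln n,& d=3,\\
(\ln n)^3,& d=4,\\
n^{(d-4)/(d-2)},& d\ge5.
\end{cases}
\]

\begin{theorem}\label{tUp}
Let $0<a<b$, and suppose that either

(i) $d\in\{2,3,4\}$, or

(ii) $d\ge5$ and $a>0.5$.

\noindent There is an estimator $\hat\alpha_n$, invariant under invertible affine maps of the trait space, such that
\[
\hat\alpha_n-\alpha=O_P(I_n^{-1/2}),\qquad n\to\infty,
\]
uniformly over $\alpha\in[a,b]$, all $\theta$ and $\Sigma$, and bounded $\delta$.
\end{theorem}

For fast adaptation these rates cannot be improved, even if $\theta$, $V$ and $\delta$ are known.

\begin{theorem}\label{tLow}
Let $d\ge1$ and $\alpha_0>0.5$, and fix $\theta$, $V$ and $\delta$. There is a $c>0$ such that, with $\alpha_1=\alpha_0+2cI_n^{-1/2}$, for all large $n$ every estimator $\tilde\alpha_n$ satisfies
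\[
\max_{j=0,1}\Prob_{\alpha_j}\big(|\tilde\alpha_n-\alpha_j|\ge cI_n^{-1/2}\big)\ge\frac1{200}.
\]
\end{theorem}

To apply Theorem \ref{tUp} to the optimum, consider one of the traits, say the first. Let $\overline X_n$ and $S_n^2$ be its sample mean and sample variance, and put
\[
v_n(\alpha)=\frac1n\Big(1+2\int_0^{\ln n}e^{(1-2\alpha)r}\ud r\Big).
\]
By Theorem 2.1 and Section 6 of \cite{BS} (see also \cite{BE}), the ratio $(\overline X_n-\theta_1)/(S_n\sqrt{v_n(\alpha)})$ converges in distribution for each $\alpha>0$, and the limit is standard normal if $\alpha\ge0.5$.

\begin{corollary}
Let $\alpha\in[a,b]$, and compute $\hat\alpha_n$ from $\min(d,4)$ of the traits. If $d\ge2$ and $\alpha>0.5$, or if $d\ge4$, then replacing $\alpha$ by $\hat\alpha_n$ does not change this limit. In particular, with $z_x$ the standard normal $x$-quantile, the interval
\[
\overline X_n\pm z_{1-x/2}\cdot S_n\cdot\sqrt{v_n(\hat\alpha_n)}
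\]
has asymptotic level $1-x$ for $d\ge2$, $\alpha>0.5$, and for $d\ge4$, $\alpha\ge0.5$.
\end{corollary}

\begin{proof}
We need $v_n(\hat\alpha_n)/v_n(\alpha)\to1$ in probability. For $\alpha>0.5$ this holds because $nv_n(\alpha)\to K_\alpha^2$ locally uniformly. For $d\ge4$ it follows from $|\partial_\alpha\ln v_n|\le2\ln n$ and $\hat\alpha_n-\alpha=O_P((\ln n)^{-3/2})$.
\end{proof}

\begin{remark}
The following heuristic explains $I_n$. By \cite{AM1}, the normalized sum of a Hermite polynomial of degree $k$ over the sample has limit variance $K_{k\alpha}^2=1+2/(2k\alpha-1)$ if $k\alpha>0.5$. It therefore carries information of order $k^{-2}$ on $\alpha$. There are about $k^{d-1}$ such polynomials, and $\sum_kk^{d-3}$ diverges exactly when $d\ge2$. For $d=2,3$ the series is cut off at $k\approx\ln n$, because the sample occupies a ball of radius about $\sqrt{\ln n}$. For $d\ge5$ the information comes instead from sister species so young that they lie closer together than unrelated pairs. There are about $I_n$ of them.
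\end{remark}

\begin{remark}
For a general speciation rate $\lambda$, read $\alpha/\lambda$ in place of $\alpha$. We do not claim optimality for $\alpha\le0.5$. The estimator for $d\le4$ is designed to attain the rate, and its constants are far too large for practical use.
\end{remark}

We write $\gamma$ for the standard normal law on $\mathbb R^d$, and $P_t(x,\cdot)$ for the normal law with mean $e^{-t}x$ and covariance $(1-e^{-2t})\mathrm{Id}$. Along a branch of length $r$ the normalized traits move by $P_{\alpha r}$. The density $M_t(x,y)$ of $P_t(x,\ud y)$ with respect to $\gamma$ is symmetric. On $L^2(\gamma)$ we have $P_t=\sum_ke^{-kt}\Pi_k$, where $\Pi_k$ projects on the Hermite polynomials of degree $k$, and so $\tr P_t=(1-e^{-t})^{-d}$. Positive constants $c,C$ do not depend on $n$ and may change from line to line.

\section{Sampling from the Yule $n$-tree}\label{Syule}

The ages of the $n$ events in Definition \ref{def} are distributed as the order statistics of $n$ independent standard exponentials. They are independent of the choice of merging pairs. Hence the number $N_r$ of lineages of age $r$ is binomial with parameters $(n,e^{-r})$, we have $U_n/\ln n\to1$ in probability, and
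\begin{equation}\label{eqU}
\Prob(U_n<\tfrac12\ln n)\le e^{-\sqrt n}.
\end{equation}
Let $\tau_{ij}$ be the age of the most recent common ancestor of tips $i$ and $j$.

\begin{lemma}\label{lMerge}
Fix $s$ tips, $2\le s\le4$, and consider the mergers among their lineages.

(a) For $j<s$, the ages of the first $j$ mergers have joint density at most $C\prod_{i\le j}(e^{r_i}/n)$.

(b) Uniformly in $r,r'\le\frac14\ln n$, the density of $\tau_{12}$ at $r$ is $2e^rn^{-1}(1+O(n^{-1/4}))$. For $s=4$, on the event that the first two mergers join the pairs $\{1,2\}$ and $\{3,4\}$, the density of $(\tau_{12},\tau_{34})$ at $(r,r')$ is $4e^{r+r'}n^{-2}(1+O(n^{-1/4}))$.
\end{lemma}

\begin{proof}
The expected number of ordered $j$-tuples of events with ages in $\ud r_1,\ldots,\ud r_j$ is $n(n-1)\cdots(n-j+1)\prod e^{-r_i}\ud r_i$. Given such a tuple, the other $n-j$ ages are independent exponentials. The number $k_i$ of lineages just below age $r_i$ then lies between $B_i+1$ and $B_i+j$, where $B_i$ is binomial with parameters $(n-j,e^{-r_i})$. Given all ages and the earlier choices of pairs, the event at $r_i$ merges two sampled lineages with probability at most $24/k_i^2$. Since $\E(B_i+1)^{-2j}\le C(ne^{-r_i})^{-2j}$, H\"older's inequality gives (a).

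In (b), Chernoff's bound gives $k_i=ne^{-r_i}(1+O(n^{-1/4}))$ outside an event of probability $O(\exp(-n^{1/5}))$. A specified pair merges at $r_i$ with probability $2/(k_i(k_i-1))$. The requirement that no other sampled pair merges in the meantime contributes a factor $1-O(\sum_{k\ge k_j}k^{-2})=1-O(n^{-3/4})$.
\end{proof}

We also use the coalescent point process form of the tree \cite{Ger,LS}, closed into a circle. Place the tips on a circle in uniformly random order, and give the $n$ gaps independent standard exponential depths $H_1,\ldots,H_n$. At age $H_i$ gap $i$ closes and the two adjacent blocks of tips merge. The deepest gap marks the origin. Given the previous mergers, the cyclic order of the blocks remains uniform. So each merging pair is uniform, and we obtain the Yule $n$-tree.

The next lemma is a variant of the sampling representations in \cite{BG,Lam}.

\begin{lemma}\label{lFin}
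For any law of the ancestral value, the tip values of the Yule $m$-tree are distributed as $m$ conditionally independent draws from a random probability measure.
\end{lemma}

\begin{proof}
Take a circle whose length is Gamma$(m,1)$. Put on it a Poisson process of marks, with $1/(e^h-1)$ marks deeper than $h$ per unit length, and an infinite sequence of independent uniform points. Say that two points have the same ancestor at age $r$ if some arc joining them has no mark deeper than $r$. The deepest mark is the origin. The trait values generated on this tree form an infinite exchangeable sequence, so de Finetti's theorem applies.

The first $m$ points cut the circle into arcs with independent standard exponential lengths. The deepest mark of such an arc is at most $h$ with probability $(1+1/(e^h-1))^{-1}=1-e^{-h}$. Hence these points span a Yule $m$-tree.
\end{proof}

The descendants of one lineage of age $T$ will be called a family. On the circle, the families are the runs of tips between gaps deeper than $T$. The size of the family of a given tip is thus dominated by a sum of two geometric variables with mean $e^T$. It follows that the family sizes $J_f$ satisfy
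\begin{equation}\label{eqJ}
\E\sum_fJ_f^k\le C_k\,ne^{(k-1)T},\qquad k=1,2,\ldots
\end{equation}

\section{Correlation within and between families}\label{Sfam}

The shape $\ft$ of a family is its tree, with node ages, but without the stem above the first split. Write $|\ft|$ for the number of tips and $s(\ft)$ for the age of the first split, with $s(\ft)=0$ if $|\ft|=1$. We first show that a family tells us as much about its founder as a single lineage of a suitable length would. This is a form of the electrical network calculus used in \cite{AHR}.

\begin{lemma}\label{lFam}
Fix a shape $\ft$. There is a linear function $z\in\mathbb R^d$ of the normalized tip values which has law $\gamma$ when the founder has law $\gamma$, and which has the following property. If the founder has age $r>s(\ft)$ and value $x$, the tip values have density $M_u(x,z)$ with respect to their law under a $\gamma$-distributed founder. Here $u=u_r(\ft)$ satisfies
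\[
\frac1{e^{2u}-1}\le\frac{|\ft|}{e^{2\alpha r}-1},\qquad \frac{\alpha r}{|\ft|}\le u\le\alpha r.
\]
\end{lemma}

\begin{proof}
The coordinates are independent, so let $d=1$. The vector $y$ of tip values is normal with mean $e^{-\alpha r}x\mathbf 1$ and covariance $W-e^{-2\alpha r}\mathbf 1\mathbf 1^\top$, where $W_{ij}=e^{-2\alpha\tau_{ij}}$. Put $w=\mathbf 1^\top W^{-1}\mathbf 1$ and $z=w^{-1/2}\mathbf 1^\top W^{-1}y$. Then $z$ has law $P_u(x,\cdot)$ with $e^{-2u}=we^{-2\alpha r}$. The residual $y-w^{-1/2}z\mathbf 1$ is independent of $z$, and its law does not involve $(r,x)$. This gives the density.

The Fisher information on $x$ is $\iota=1/(e^{2u}-1)$. It is at least the information $1/(e^{2\alpha r}-1)$ in a single tip, so $u\le\alpha r$. Information adds up at a split, and a stem of length $\ell$ transforms it by
\[
\iota\mapsto\frac{e^{-2\alpha\ell}\iota}{1+(1-e^{-2\alpha\ell})\iota}.
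\]
This map is increasing and concave, and it vanishes at $0$. Induction on the shape therefore gives $\iota\le|\ft|/(e^{2\alpha r}-1)$. Finally, $e^{2u}-1\ge(e^{2\alpha r}-1)/|\ft|\ge e^{2\alpha r/|\ft|}-1$ by convexity.
\end{proof}

The \emph{model cut at age $T$} is obtained by replacing the normalized values of the $N_T$ lineages of age $T$ by independent $\gamma$-distributed values. If $N_T=0$ we change nothing. In the cut model the families are independent given the tree.

\begin{lemma}\label{lCut}
Let $a>0.5$. The total variation distance between the laws of the sample in the original model and in the model cut at age $T$ is at most $Ce^{-(a-0.5)T}+o(1)$. This holds uniformly over $\alpha\in[a,b]$, $1\le T\le\frac12\ln n$ and bounded $\delta$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lFam} to the whole tree. Since $n/(e^{2aU_n}-1)\to0$, we have $u\to\infty$ in probability. Hence $\delta$ can be replaced by a $\gamma$-distributed ancestral value at a cost $o(1)$.

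Now condition on the tree below age $T$, with $N_T=m\ge ne^{-T}/2$. This inequality fails with probability $o(1)$. The older part is a Yule $m$-tree, so by Lemma \ref{lFin} the founders are independent draws from a random measure $\zeta$. By Lemma \ref{lFam} it is enough to compare the joint law of the statistics $z$ of the $m$ families with $\gamma^{\otimes m}$. Relative entropy is convex and is bounded by the $\chi^2$-divergence. So the relative entropy of these two laws is at most
\[
\sum_f\E\chi^2(\zeta P_{u_f}\,\|\,\gamma)
=\sum_f\E\iint(M_{2u_f}-1)\,\ud\zeta\,\ud\zeta
=\sum_f\E\big[\tr P_{2u_f+2\alpha\tau}-1\big].
\]
Here $\tau$ is the age at which two tips of the Yule $m$-tree merge, and we used that their values have density $M_{2\alpha\tau}$ with respect to $\gamma^{\otimes2}$. With $\iota_f=1/(e^{2u_f}-1)$,
\[
\tr P_{2u_f+2\alpha\tau}-1\le e^{-2\alpha\tau}(\tr P_{2u_f}-1)=e^{-2\alpha\tau}\big((1+\iota_f)^d-1\big).
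\]
Lemma \ref{lMerge}(a) gives $\E e^{-2\alpha\tau}\le C/m\le Ce^T/n$, and Lemma \ref{lFam} gives $\iota_f\le CJ_fe^{-2aT}$. By \eqref{eqJ}, the average of our bound is at most $C\sum_{k=1}^de^{-k(2a-1)T}$. Pinsker's inequality completes the proof.
\end{proof}

\section{Proof of Theorem \ref{tUp}}\label{Sup}

All bounds in this section are uniform in the sense of the theorem. Both estimators use the sample centred by its mean and multiplied by the inverse square root of its covariance matrix. Both are invariant under orthogonal maps. We may therefore take this standardized sample to be
\[
\hat Y_i=S^{-1/2}(Y_i-\overline Y),
\]
where $\overline Y$ and $S$ are the sample mean and covariance of $Y_1,\ldots,Y_n$.

For part (i) we may assume $a\le0.5$. Put $\kappa=a/12$ and $k_1=\lceil3/(a\kappa)\rceil$. Given an exponent $p$, call a symmetric kernel $G$ \emph{$L$-admissible} if
\[
|G(x,y)|\le L(1+|x|)^p(1+|y|)^p
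\]
and every $G(\cdot,y)$ is orthogonal in $L^2(\gamma)$ to the polynomials of degree less than $k_1$. Let $\|G\|$ be its norm in $L^2(\gamma^{\otimes2})$, and set
\[
Q_n(G)=\frac1{n-1}\sum_{i\ne j}G(Y_i,Y_j),\qquad
m_\alpha(G)=\int_0^\infty2e^rg(r)\ud r,
\]
where $g(r)=\iint GM_{2\alpha r}\,\ud\gamma\,\ud\gamma$. By Lemma \ref{lDecay}, $|g(r)|\le CLe^{-2k_1\alpha r}$, and so $|m_\alpha(G)|\le CL$.

\begin{lemma}\label{lQ}
If $G$ is $L$-admissible, then
\[
\E\big(Q_n(G)-m_\alpha(G)\big)^2\le C\|G\|^2+CL^2n^{-3\kappa}.
\]
\end{lemma}

\begin{proof}
By scaling we may take $L=1$. Write $G_{ij}=G(Y_i,Y_j)$, $r_*=\kappa\ln n$ and $r^*=\frac12\ln n$. Given the tree, all trait values on it have uniformly bounded moments of each order. By \eqref{eqU} we may disregard the event $U_n<r^*$. We compute expectations of one or two factors $G_{ij}$ conditionally on the tree. Lemma \ref{lDecay} yields two rules, in which mergers refer only to the tips involved.

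(R1) If some tip occurs in only one factor and its lineage has no merger before $r_*$, the expectation is $O(e^{-k_1\alpha r_*})=O(n^{-3})$. To see this, integrate out that tip given its ancestor of age $r_*$.

(R2) If there is no merger between $r_*$ and $r^*$, the ancestors of age $r_*$ can be replaced, one at a time, by independent $\gamma$-distributed values. The error is $O(e^{-\alpha(r^*-r_*)})=O(n^{-5\kappa})$.

These rules and Lemma \ref{lMerge} give
\[
\E Q_n(G)=n\E G_{12}=m_\alpha(G)+O(n^{-4\kappa}),\qquad
\E G_{12}^2=\|G\|^2+O(n^{-5\kappa}).
\]

Consider $\E G_{12}G_{13}$. By (R1), only trees in which both $2$ and $3$ have a merger before $r_*$ matter. Those which also have the second merger before $r^*$ have probability $O(n^{\kappa-3/2})$. In the remaining ones, $2$ and $3$ merge with each other at an age $r\le r_*$, and (R2) applies. The resulting expectation is
\[
\int\big\langle G(x,\cdot),P_{2\alpha r}G(x,\cdot)\big\rangle\gamma(\ud x)\in\big[0,e^{-2k_1\alpha r}\|G\|^2\big].
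\]
Hence $n|\E G_{12}G_{13}|\le C\|G\|^2+Cn^{-4\kappa}$.

Next consider $\E G_{12}G_{34}$. Now all four tips must have a merger before $r_*$. The trees which also have the third merger before $r^*$ have probability $O(n^{2\kappa-5/2})$. In the remaining ones the tips form two pairs, at ages $r,r'\le r_*$, and (R2) applies. The pairing $\{1,2\},\{3,4\}$ gives $g(r)g(r')$, and by Lemma \ref{lMerge}(b) it contributes $n^{-2}(m_\alpha(G)^2+O(n^{-3\kappa}))$. Each of the other two pairings gives $\tr(GP_{2\alpha r}GP_{2\alpha r'})$, whose modulus is at most $e^{-2k_1\alpha(r+r')}\|G\|^2$. They contribute at most $Cn^{-2}(\|G\|^2+n^{-3\kappa})$.

Insert these estimates in
\[
\E Q_n(G)^2=\frac n{n-1}\Big(2\E G_{12}^2+4(n-2)\E G_{12}G_{13}+(n-2)(n-3)\E G_{12}G_{34}\Big).
\]
We get $\E Q_n(G)^2\le m_\alpha(G)^2+C\|G\|^2+Cn^{-3\kappa}$. Together with the first moment, this proves the lemma.
\end{proof}

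We now choose the kernel. Put
\[
q=\lceil1/\kappa\rceil,\quad k_0=k_1+2q,\quad \varepsilon=\frac\kappa{d+2q},\quad \eta=n^{-\varepsilon},\quad R^2=\varepsilon\ln n.
\]
Let $\chi(x)=\chi_0(|x|/R)$, where $\chi_0$ is a fixed smooth function with values in $[0,1]$, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. Identifying operators on $L^2(\gamma)$ with their kernels, define
\[
A=\int_\eta^1P_t\,\ud t,\qquad \Pi=\sum_{k\ge k_0}\Pi_k,\qquad G_n=\Pi\,\chi A\chi\,\Pi.
\]
The kernel $G_n(x,y)$ is unchanged when one orthogonal map is applied to both arguments.

\begin{lemma}\label{lG}
Let $d\in\{2,3,4\}$. The partial derivatives of $G_n$ of order at most $q$ are bounded by $Cn^\kappa(1+|x|)^{k_0}(1+|y|)^{k_0}$. For large $n$,
\[
\|G_n\|^2\le CI_n,\qquad -\partial_\alpha m_\alpha(G_n)\ge cI_n,\quad\alpha\in[a,b].
\]
\end{lemma}

\begin{proof}
For $|x|,|y|\le R$ and $t\ge\eta$ we have $M_t(x,y)\le C\eta^{-d/2}e^{R^2/2}$, and each differentiation costs at most a factor $CR/\eta$. So the derivatives of the kernel $\chi A\chi$ up to order $q$ are bounded by $Cn^\kappa$. The first claim follows because $\mathrm{Id}-\Pi$ has a fixed polynomial kernel.

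By Lemma \ref{lTrace},
\[
\|G_n\|^2\le\|\chi A\chi\|^2\le\int_\eta^1\!\!\int_\eta^1\!\int_{|x|\le R}M_{t+t'}(x,x)\gamma(\ud x)\,\ud t\,\ud t'\le CI_n.
\]
For a bound in the other direction, note that $M_t(x,y)M_{t'}(y,x)\gamma(\ud y)/M_{t+t'}(x,x)$ is the law of a point on an Ornstein--Uhlenbeck bridge. It is normal with covariance at most $\mathrm{Id}$. Its mean $x(\sinh t+\sinh t')/\sinh(t+t')$ has norm at most $|x|$. So if $|x|\le R/4$ and $n$ is large, it gives mass at least $\frac12$ to $\{|y|\le R/2\}$. Using Lemma \ref{lTrace} again,
\[
\tr(\chi A\chi A)\ge\frac12\int_\eta^1\!\!\int_\eta^1\!\int_{|x|\le R/4}M_{t+t'}(x,x)\gamma(\ud x)\,\ud t\,\ud t'\ge cI_n.
\]
The operator $\chi A\chi$ is nonnegative, of trace class, and of norm at most $1$. Hence $w_k=\tr(\chi A\chi\Pi_k)$ lies between $0$ and the rank of $\Pi_k$, and
\[
m_\alpha(G_n)=\sum_{k\ge k_0}\frac{2w_k}{2k\alpha-1}.
\]
The eigenvalue of $A$ in degree $k$ is at most $\min(1,1/k)$. Therefore
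\[
-\partial_\alpha m_\alpha(G_n)\ge b^{-2}\sum_{k\ge k_0}\frac{w_k}k\ge b^{-2}\big(\tr(\chi A\chi A)-C\big)\ge cI_n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{tUp} (i)]
Let $\hat Q=(n-1)^{-1}\sum_{i\ne j}G_n(\hat Y_i,\hat Y_j)$, and let $\hat\alpha_n$ minimize $|m_\alpha(G_n)-\hat Q|$ over $\alpha\in[a,b]$. By Lemma \ref{lG} it suffices to show that $\hat Q-m_\alpha(G_n)=O_P(\sqrt{I_n})$. Lemmas \ref{lQ} and \ref{lG} give this with $Q_n(G_n)$ in place of $\hat Q$. It remains to control the effect of standardization.

For a matrix $B$ and a vector $v$ write $\omega=(B,v)$ and
\[
G^\omega(x,y)=G_n(x+Bx+v,\;y+By+v).
\]
Then $\hat Q=Q_n(G^{\hat\omega})$ with $\hat\omega=(S^{-1/2}-\mathrm{Id},-S^{-1/2}\overline Y)$. Let $f$ be a polynomial with $\int f\ud\gamma=0$. Since $\Prob(\tau_{12}<\frac12\ln n)=O(n^{-1/2})$, Lemma \ref{lDecay} gives $\E f(Y_1)f(Y_2)=O(n^{-a/2})$. So $n^{-1}\sum_i f(Y_i)=O_P(n^{-a/4})$, and consequently $|\hat\omega|=O_P(n^{-3\kappa})$.

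Expand $\omega\mapsto Q_n(G^\omega)$ by Taylor's formula at $0$, with remainder of order $q$, and take $p=k_0+q$. By the derivative bounds in Lemma \ref{lG}, the remainder at $\hat\omega$ is $O_P(n^{1+\kappa-3\kappa q})=o_P(1)$.

For $1\le j<q$, a derivative of order $j$ of $G^\omega$ at $\omega=0$ is a symmetric kernel. It is a sum of derivatives of $G_n$ of order $j$, multiplied by monomials of degree at most $j$. Gaussian integration by parts shows that it is orthogonal, in each variable, to the polynomials of degree less than $k_0-2j$. It is therefore $Cn^\kappa$-admissible, and by Lemma \ref{lQ} the corresponding Taylor coefficient is $O_P(n^\kappa)$. Multiplying by $|\hat\omega|^j$, we conclude that $\hat Q-Q_n(G_n)=o_P(1)$.
\end{proof}

For part (ii) we count close pairs. Put $h=n^{-1/(d-2)}$, so that $nh^2=n^2h^d=I_n$ and $nh^d\to0$. Let $Z(\rho)$ be the number of pairs $i<j$ with $|Y_i-Y_j|\le\rho$. With $\Phi_d$ the $\chi^2_d$ distribution function, put
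\[
\psi_\rho(r)=\Phi_d\Big(\frac{\rho^2}{2(1-e^{-2\alpha r})}\Big),\qquad
\Psi_\alpha(\rho)=\binom n2\psi_\rho(\infty)+n\int_0^1e^r\psi_\rho(r)\ud r.
\]
Thus $\psi_\rho(r)$ is the probability that a pair with $\tau_{ij}=r$ is counted.

\begin{lemma}\label{lZ}
Let $d\ge5$ and $a>0.5$. Then $S-\mathrm{Id}=O_P(n^{-1/2})$, and $Z(\rho)-\Psi_\alpha(\rho)=O_P(\sqrt{I_n})$ uniformly over deterministic $\rho\in[h/2,2h]$.
\end{lemma}

\begin{proof}
By Lemma \ref{lCut} it suffices to prove this in the model cut at an arbitrary fixed age $T\ge1$, on the event $N_T\ge1$. By \eqref{eqJ}, $\sigma=\sum_fJ_f^2=O_P(n)$. Given the tree, each $Y_i$ has law $\gamma$, and the sum of a fixed polynomial over the sample has variance at most $C\sigma$. This gives the first claim. For the second, write $\psi=\psi_\rho$. We have $\psi(r)\le C\min(1,h^d\min(r,1)^{-d/2})$, and hence $\int_0^T\psi\le Ch^2$.

Given the tree, the number of close pairs from different families has mean $\binom n2\psi(\infty)+O(\sigma h^d)$. Two such pairs are independent unless they involve a common family. At most $n^2\sigma$ couples of pairs have exactly one family in common, and both pairs are then close with probability $O(h^{2d})$. At most $\sigma^2$ couples have both families in common, and the probability is then $O(h^d)$. So the conditional variance is $O_P(n^3h^{2d}+n^2h^d)=O_P(I_n)$.

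The number of close pairs within families has conditional mean
\[
\Lambda=\sum_{i<j}\psi(\tau_{ij})1_{\{\tau_{ij}<T\}}.
\]
Its conditional variance is at most $\sum_fJ_f^2\sum_{i<j\in f}\psi(\tau_{ij})$. This is a sum over tuples containing $s\le4$ distinct tips of one family. As $\psi$ decreases, Lemma \ref{lMerge}(a) bounds its expectation by $C\sum_sn^sn^{1-s}\int_0^T\psi\le CI_n$.

Finally, in the circle representation $\Lambda=\sum_{l=1}^{n-1}\Lambda_l$, where
\[
\Lambda_l=\sum_{i=1}^n(\psi1_{[0,T)})\big(\max(H_i,\ldots,H_{i+l-1})\big)
\]
and indices are taken modulo $n$. The maximum has density $l(1-e^{-r})^{l-1}e^{-r}$, and these densities add up to $e^r$. Hence
\[
\sum_l\E\Lambda_l=n\int_0^Te^r\psi(r)\ud r+o(1)=n\int_0^1e^r\psi(r)\ud r+o(1).
\]
Each term of $\Lambda_l$ lies in $[0,1]$ and shares a gap with fewer than $2l$ terms. So $\Var\Lambda_l\le Cl^2(1-e^{-T})^{l-1}nh^2$, and the sum of the standard deviations is $O(\sqrt{I_n})$.
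\end{proof}

\begin{proof}[Proof of Theorem \ref{tUp} (ii)]
Let $\hat Z$ be the number of pairs $i<j$ with $|\hat Y_i-\hat Y_j|\le h$, and let $\hat\alpha_n$ minimize $|\Psi_\alpha(h)-\hat Z|$ over $[a,b]$. If $C$ is large, then with probability close to $1$
\[
Z\big(h(1-Cn^{-1/2})\big)\le\hat Z\le Z\big(h(1+Cn^{-1/2})\big).
\]
For $t\ge1$ we have $\Psi_\alpha(\rho)\le\Psi_\alpha(t\rho)\le t^d\Psi_\alpha(\rho)$. Moreover, $\Psi_\alpha(h)=O(I_n)$ and $I_n/\sqrt n\le\sqrt{I_n}$. Lemma \ref{lZ} thus gives $\hat Z-\Psi_\alpha(h)=O_P(\sqrt{I_n})$.

The derivative $\partial_\alpha\psi_h(r)$ is nonpositive, and it is at most $-c$ for $h^2\le r\le2h^2$. Hence $-\partial_\alpha\Psi_\alpha(h)\ge cnh^2=cI_n$, and the claim follows.
\end{proof}

\section{Proof of Theorem \ref{tLow}}\label{Slow}

Multiply all ages by $\alpha$. The traits then move by $P_t$, so that Lemma \ref{lFam} applies with $\alpha=1$, and the unknown parameter is the speciation rate $\lambda=1/\alpha$. Fix $T\ge1$ and let $\lambda$ range over a compact subinterval of $(0,\infty)$. Until the end of the proof of Lemma \ref{lLip}, constants may depend on both.

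We first work with a \emph{Poisson forest}. Put $n_r=ne^{-\lambda r}$. Founders of age $T$ are placed according to a Poisson process with intensity $n_T\gamma$. Each founds an independent family whose lineages split at rate $\lambda$. Let $\xi_r$ be the counting measure of the trait values at age $r$, so that $\E\xi_r=n_r\gamma$. We observe $\Xi=\xi_0$.

A family $\phi$ is recorded as its shape together with its tip values. Let $\mu_{r,x}$ be the law of a family founded at age $r$ with value $x$. The families of the forest form a Poisson process with intensity
\[
\nu=n_T\int\gamma(\ud x)\mu_{T,x}.
\]
Under $\mu_{r,x}$ the shape has $j$ tips and consecutive node ages $h_1,\ldots,h_{j-1}<r$ with density $e^{-\lambda r}\prod_i\lambda e^{-\lambda h_i}$, see \cite{LS}. With Lemma \ref{lFam}, this shows that for $r\le T$ the measure $\mu_{r,x}$ has $\nu$-density
\[
q_{r,x}(\phi)=n^{-1}e^{\lambda(2T-r)}1_{\{s(\ft)<r\}}M_{u_r(\ft)}(x,z),
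\]
where $\ft$ and $z$ are the shape and the statistic of $\phi$. Let $\E_\ft$ denote the average over the shape of a family founded at age $T$. Its size $|\ft|$ is geometric and has all moments. For $r'<r$ we get
\begin{equation}\label{eqq}
\langle q_{r,x},q_{r',x'}\rangle_{L^2(\nu)}\le\frac Cn\E_\ft\big[1_{\{s(\ft)<r'\}}M_{u_r(\ft)+u_{r'}(\ft)}(x,x')\big].
\end{equation}
Two families $\phi,\phi'$ founded at the same age $r$ can be joined into one family $\phi\vee\phi'$ whose first split has age $r$. Let $\mu^{(2)}_{r,x}$ be the law of the join of two independent draws from $\mu_{r,x}$. Decomposing a family of age $T$ according to its first split, we find
\begin{equation}\label{eqdom}
n_r\int\gamma(\ud x)\mu_{r,x}\le C\nu,\qquad\int_0^Tn_r\int\gamma(\ud x)\mu^{(2)}_{r,x}\,\ud r\le C\nu.
\end{equation}

For a bounded measurable function $F$ of a finite configuration, write $D_\phi F(\xi)=F(\xi+\phi)-F(\xi)$. Here $\xi+\phi$ is $\xi$ with the tip values of $\phi$ added.

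\begin{lemma}\label{lDer}
We have $\partial_\lambda\E F(\Xi)=\Delta_1-\Delta_2$, where
\begin{align*}
\Delta_1&=\E\int_0^T\!\ud r\int(\xi_r-n_r\gamma)(\ud x)\int\mu_{r,x}(\ud\phi)\,D_\phi F(\Xi),\\
\Delta_2&=\lambda\int_0^T\!rn_r\,\ud r\int\gamma(\ud x)\iint\mu_{r,x}(\ud\phi)\mu_{r,x}(\ud\phi')\,\E D_\phi D_{\phi'}F(\Xi).
\end{align*}
\end{lemma}

\begin{proof}
Put $A_1(r)=\iint\gamma(\ud x)\mu_{r,x}(\ud\phi)\E D_\phi F(\Xi)$, and let $A_2(r)$ be the integral over $(x,\phi,\phi')$ in $\Delta_2$. The likelihood of the whole forest shows that $\E F(\Xi)$ is a smooth function of the speciation rate and the founder intensity. Raising the speciation rate by $\epsilon$ amounts to grafting extra families along the branches at rate $\epsilon$. Raising the founder intensity adds independent families of age $T$. Since $\partial_\lambda n_T=-Tn_T$,
\[
\partial_\lambda\E F(\Xi)=\Delta_1+\int_0^Tn_rA_1(r)\ud r-Tn_TA_1(T).
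\]
Now use the identity
\begin{equation}\label{eqD}
D_{\phi\vee\phi'}=D_\phi+D_{\phi'}+D_\phi D_{\phi'}.
\end{equation}
As $\gamma$ is stationary, conditioning on the first split gives
\[
A_1(r)=e^{-\lambda r}A_1(0)+\int_0^r\lambda e^{-\lambda(r-s)}\big(2A_1(s)+A_2(s)\big)\ud s.
\]
Hence $(n_rA_1(r))'=\lambda n_rA_2(r)$ almost everywhere, and integration by parts finishes the proof.
\end{proof}

\begin{lemma}\label{lLip}
If $|F|\le1$ and $F(\xi)=0$ unless $\xi$ has exactly $n$ points, then
\[
|\partial_\lambda\E F(\Xi)|\le C\sqrt{I_n/n}.
\]
\end{lemma}

\begin{proof}
Give each founder one of three colours at random. This splits the forest into three independent Poisson forests. The number of one-tip families of any one colour is Poisson with mean of order $n$, so it takes each value with probability $O(n^{-1/2})$. Therefore, if a random variable $W$ depends on only two of the colours,
\begin{equation}\label{eqW}
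|\E F(\Xi)W|\le Cn^{-1/2}(\E W^2)^{1/2}.
\end{equation}

We use the following facts from \cite[Chapters 12 and 18]{LP}. For a Poisson process with finite intensity $\nu'$ and a symmetric $f\in L^2(\nu'^{\otimes k})$, the multiple Wiener--It\^o integral $W_k(f)$ satisfies
\[
\E W_k(f)^2=k!\|f\|^2,\qquad\E[FW_k(f)]=\int f\,\E[D_{\phi_1}\cdots D_{\phi_k}F]\,\ud\nu'^{\otimes k}
\]
for every bounded functional $F$. Apply them to the families of one colour, conditionally on the other two, and use \eqref{eqW}. We obtain
\begin{align}
\Big|\E\int f(\phi)D_\phi F(\Xi)\,\nu(\ud\phi)\Big|&\le Cn^{-1/2}\big(\E\|f\|^2_{L^2(\nu)}\big)^{1/2},\label{eq1}\\
\Big|\iint f(\phi,\phi')\E D_\phi D_{\phi'}F(\Xi)\,\nu(\ud\phi)\nu(\ud\phi')\Big|&\le Cn^{-1/2}\|f\|_{L^2(\nu^{\otimes2})}.\label{eq2}
\end{align}
In \eqref{eq2} the function $f$ is deterministic. In \eqref{eq1} it may depend on the forest of one colour. A second colour then carries $W_1(f)$, and the third is used in \eqref{eqW}.

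Put $r_0=I_n/n$. For $r\le r_0$ let $B_r$ be empty. For $r>r_0$ let $B_r$ be the centred ball of radius $R_r=\sqrt{8\ln(r/r_0)}$. Since $\gamma(|x|>R)\le Ce^{-R^2/4}$,
\begin{equation}\label{eqout}
n\int_0^T\gamma(B_r^c)\,\ud r\le Cnr_0=CI_n.
\end{equation}
Let $\beta(r)=\min(r^{-d},R_r^dr^{-d/2})$ for $r>r_0$, and $\beta(r)=0$ otherwise. By Lemma \ref{lTrace}, for $j\ge1$,
\begin{equation}\label{eqin}
\int_{B_r}M_t(x,x)\gamma(\ud x)\le Cj^d\beta(r)\qquad\text{if } r/j\le t\le4T.
\end{equation}
Moreover,
\begin{equation}\label{eqbeta}
\int_0^Tr\beta(r)\,\ud r\le CI_n.
\end{equation}
For $d\le4$ this follows from Lemma \ref{lTrace}, as $R_r^2\le9\ln n$ for large $n$. For $d\ge5$ the integral is at most $\int_{r_0}^\infty R_r^dr^{1-d/2}\ud r=Cr_0^{2-d/2}=CI_n$.

Write $\Delta_1$ as a sum over the colours. The term of one colour contains $\xi'_r-n_r\gamma/3$, where $\xi'_r$ counts the lineages of that colour. Split every integral over $x$ into its parts over $B_r^c$ and $B_r$. We show that each resulting term is $O(\sqrt{I_n/n})$.

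\medskip\noindent(i) \emph{The term with $\xi'_r$ over $B_r^c$.} Raise the speciation rate of the given colour to $\lambda+\epsilon$ at those $(r,x)$ for which $x\notin B_r$. By grafting, our term is the derivative of $\E F(\Xi)$ at $\epsilon=0$. Let $N$ be the number of splits and $\ell$ the total branch length of that colour in this region. The likelihood ratio is $(1+\epsilon/\lambda)^Ne^{-\epsilon\ell}$, so the derivative equals $\E F(\Xi)W$ with $W=N/\lambda-\ell$. As $\lambda\ell$ is the compensator of $N$, we have $\E W^2=\E\ell/\lambda\le CI_n$ by \eqref{eqout}. Now apply \eqref{eqW}.

\medskip\noindent(ii) \emph{The other terms over $B_r^c$.} In $\Delta_2$, use \eqref{eqD} to express $D_\phi D_{\phi'}$ by first differences. Each remaining term then has the form $\pm\int\E D_\phi F(\Xi)\,\sigma(\ud\phi)$ for a deterministic measure $\sigma$. By \eqref{eqdom} we have $\sigma\le C\nu$, and by \eqref{eqout} its mass is at most $CI_n$. Its $\nu$-density $f$ therefore has $\|f\|^2\le CI_n$, and \eqref{eq1} applies.

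\medskip\noindent(iii) \emph{The part of $\Delta_1$ over $B_r$.} Use \eqref{eq1} with
\[
f=\int_0^T\ud r\int_{B_r}(\xi'_r-n_r\gamma/3)(\ud x)\,q_{r,x}.
\]
This is a centred Poisson sum over the founders of one colour. So $\E\|f\|^2=(n_T/3)\E\|f_1\|^2$, where $f_1\ge0$ is the uncentred contribution of one founder. The ancestral lines of its tips cover its tree. Given the tree, each line is a stationary Ornstein--Uhlenbeck path $(x_r)$, and the number of lines has a bounded second moment. By Minkowski's inequality and \eqref{eqq},
\begin{align*}
\E\|f\|^2&\le Cn\,\E\Big\|\int_0^T1_{B_r}(x_r)q_{r,x_r}\ud r\Big\|^2\\
&\le C\iint_{r'<r}\E_\ft\Big[1_{\{s(\ft)<r'\}}\int_{B_r}M_{u_r(\ft)+u_{r'}(\ft)+r-r'}(x,x)\gamma(\ud x)\Big]\ud r'\ud r.
\end{align*}
In the last step we dropped the restriction on $x_{r'}$ and integrated it out. Since $u_r(\ft)\ge r/|\ft|$, the bounds \eqref{eqin} and \eqref{eqbeta} give $\E\|f\|^2\le CI_n$.

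\medskip\noindent(iv) \emph{The part of $\Delta_2$ over $B_r$.} Use \eqref{eq2} with
\[
f=\lambda\int_0^Trn_r\,\ud r\int_{B_r}\gamma(\ud x)\,q_{r,x}\otimes q_{r,x}.
\]
We have
\[
\|f\|^2\le Cn^2\iint_{r'<r}\int_{B_r}\int\langle q_{r,x},q_{r',x'}\rangle^2\,\gamma(\ud x')\gamma(\ud x)\,\ud r'\ud r.
\]
Apply \eqref{eqq} with two independent shapes $\ft,\ft'$, and integrate out $x'$. The factor $n^2$ cancels, and we are left with $\int_{B_r}M_t(x,x)\gamma(\ud x)$ for
\[
t=u_r(\ft)+u_{r'}(\ft)+u_r(\ft')+u_{r'}(\ft')\in[r/|\ft|,4T].
\]
Again \eqref{eqin} and \eqref{eqbeta} give $\|f\|^2\le CI_n$.
\end{proof}

It remains to pass from the Poisson forest to the Yule $n$-tree. Let $\tilde{\mathbb P}_\lambda$ be the law of $\Xi$ given that it has $n$ points. Let $\mathbb P^T_\lambda$ be the law of the unordered normalized sample in the Yule model cut at the rescaled age $T$.

\begin{lemma}\label{lDom}
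For large $n$ we have $\Prob(|\Xi|=n)\ge c_Tn^{-1/2}$ and $\tilde{\mathbb P}_\lambda\le27\,\mathbb P^T_\lambda$.
\end{lemma}

\begin{proof}
Put $p=e^{-\lambda T}$. Let $\mathrm{Po}(\cdot)$ and $\mathrm{Bi}(\cdot)$ be the Poisson$(np)$ and binomial$(n,p)$ probabilities. The Poisson forest has $m$ founders and $n$ tips with probability
\[
\mathrm{Po}(m)\binom{n-1}{m-1}p^m(1-p)^{n-m}=p\,\mathrm{Po}(m-1)\,\mathrm{Bi}(m).
\]
By Stirling's formula, $\mathrm{Po}(m-1)\le(np)^{-1/2}$ for all $m$. For large $n$ we also have $\mathrm{Po}(m-1)\ge\frac1{20}(np)^{-1/2}$ whenever $|m-np|\le2\sqrt{np}$, and this range has binomial probability at least $\frac34$. Hence $\Prob(|\Xi|=n)\ge\frac3{80}\sqrt{p/n}$, and the conditional probability of $m$ founders is at most $27\,\mathrm{Bi}(m)$.

The cut model has $m$ families with probability $\mathrm{Bi}(m)$. Given $m$ and $n$, the two models agree. In both, the family sizes form a uniform composition of $n$ (read the circle from a random deep gap), the node ages are independent exponentials conditioned to be below $T$, and the founders are independent with law $\gamma$.
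\end{proof}

\begin{proof}[Proof of Theorem \ref{tLow}]
Put $\lambda_j=1/\alpha_j$ and take $c\le1$, so that $\alpha_j\in[\alpha_0,\alpha_0+2]$ for large $n$. By Lemma \ref{lCut} we can fix $T$ so large that, for $j=0,1$ and large $n$, cutting at the rescaled age $T$ changes the law of the sample by at most $1/250$ in total variation. By Lemmas \ref{lLip} and \ref{lDom}, the total variation distance between $\tilde{\mathbb P}_{\lambda_0}$ and $\tilde{\mathbb P}_{\lambda_1}$ is at most $C_T|\lambda_0-\lambda_1|\sqrt{I_n}$. Choose $c$ so small that this is at most $\frac12$.

The sample is exchangeable, so any test of $\alpha_0$ against $\alpha_1$ can be viewed as a randomized test based on the unordered sample. Under the laws $\tilde{\mathbb P}_{\lambda_j}$ its two error probabilities add up to at least $\frac12$. Under $\mathbb P^T_{\lambda_j}$ they add up to at least $\frac1{54}$, by Lemma \ref{lDom}. In the original model they therefore add up to at least $\frac1{54}-\frac2{250}>\frac1{100}$. Applying this to the test that rejects $\alpha_0$ when $\tilde\alpha_n\ge\alpha_0+cI_n^{-1/2}$ proves the theorem.
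\end{proof}

\appendix
\section{Two estimates for the Ornstein--Uhlenbeck kernel}\label{App}

\begin{lemma}\label{lTrace}
Fix $t_1\ge1$ and put $\Theta(t,R)=\min(t^{-d},R^dt^{-d/2})$. For $0<t\le t_1$ and $R>0$,
\[
\int_{|x|\le R}M_t(x,x)\gamma(\ud x)\asymp\Theta(t,R).
\]
If $d\le4$, $R^2\asymp\ln n$ and $\ln(1/\eta)\asymp\ln n$, then $\int_\eta^{t_1}t\,\Theta(t,R)\ud t\asymp I_n$.
\end{lemma}

\begin{proof}
The first claim follows from
\[
M_t(x,x)\gamma(\ud x)=\big(2\pi(1-e^{-2t})\big)^{-d/2}\exp\big(-\tfrac12|x|^2\tanh(t/2)\big)\ud x.
\]
For large $n$ the integral in the second claim equals
\[
R^d\int_\eta^{R^{-2}}t^{1-d/2}\ud t+\int_{R^{-2}}^{t_1}t^{1-d}\ud t.
\]
For $d=1,2,3,4$ this is of order $1$, $\ln R$, $R^2$ and $R^4\ln n$, respectively.
\end{proof}

\begin{lemma}\label{lDecay}
Suppose that $|f(y)|\le(1+|y|)^p$ and that $f$ is orthogonal in $L^2(\gamma)$ to the polynomials of degree less than $k$. Then
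\[
|P_tf(x)|\le C_{d,p,k}\,e^{-kt}(1+|x|)^{p+k},\qquad t\ge0.
\]
\end{lemma}

\begin{proof}
View $P_tf(x)$ as a function of $\rho=e^{-t}$. The bound is clear for $\rho\ge\frac12$. For $\rho\le\frac12$, differentiate the normal density under the integral. The $k$th derivative of the density is the density times a polynomial in $x$ and $y-\rho x$, with bounded coefficients and of degree at most $k$ in $x$. So the $k$th derivative of $P_tf(x)$ is at most $C(1+|x|)^{p+k}$ in modulus. For $j<k$, the $j$th derivative at $\rho=0$ is $j!\,\Pi_jf(x)=0$. Taylor's formula gives the result.
\end{proof}

\end{document}
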